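# The Likelihood Margin of Causal Disentanglement from Purely Observational Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The causal layers of a nonlinear additive Gaussian noise model can be identified from observational data, even after an unknown linear mixing. A model with the wrong layers therefore cannot fit the data exactly. We ask how well it can fit.

We determine the answer up to constants for well-conditioned models with $n$ latent variables. Prescribe any causal ordering of $r$ blocks of linear features, for instance the reverse of the true one. We show that some model respecting this ordering, with at most $T$ layers per block, lies within Kullback–Leibler divergence $O(n/T+\sqrt{rn})$ of the truth. In particular, reversing $n/2$ independent edges costs order $n$ nats when the variables are observed, but only $O(\sqrt n)$ nats when they are latent. We also prove a matching lower bound. For $r\ge3$ there is a two-layer model, and an ordering, for which every unmixing and every choice of mechanisms loses order $n/T+\sqrt{rn}$ nats.

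## 1 Introduction

Causal disentanglement seeks latent variables, and the causal relations among them, from mixtures of those variables. Welch, Zhang and Uhler [1] showed that part of this task needs no interventions. If the latent variables follow a nonlinear model with additive Gaussian noise and the mixing is linear, then the observational distribution determines each variable up to a linear combination of its own layer and the layers upstream.

This guarantee concerns exact equality of distributions. A method that compares fitted models also depends on the *margin*, the expected log-likelihood lost by the best model with a wrong causal ordering. For observed variables, evidence adds up over independent parts of the graph, so reversing many edges costs a constant per edge. For latent variables, a competing model may also choose its own variables. It is not clear how much of the evidence survives that choice.

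We show that only a vanishing fraction survives. The competitor can rotate each block at random and regress each new coordinate on the earlier ones. The resulting conditional laws are nearly Gaussian. The difficulty is that additive noise requires their variances to be *constant*, and the fluctuations of these variances set the size of the margin.

**Contributions and Organization.** Section 2 describes the model. Section 3 defines the margin and proves that it is at most of order $n/T+\sqrt{rn}$ for every well-conditioned model and every ordering (Theorem 1). It then constructs models attaining this order against all competitors, simultaneously for all $T$ (Theorem 2). Section 4 summarizes the construction of a competitor, and Section 5 discusses limitations. The appendices contain the proofs.

### 1.1 Related Work

**Additive noise models.** Identifiability for observed variables is due to [2, 3]. Bühlmann, Peters and Ernest [4] base their consistency theory on the per-variable likelihood gap between correct and incorrect orders. Rolland et al. [5] identify leaves from the Jacobian of the score, and [1] extends this to linear mixtures. Later work treats latent additive noise models under nonlinear mixing [6] or with several environments [7]. These latent-variable results concern exact identifiability. We know of no earlier determination of how the margin grows with dimension.

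**Random projections.** Typical low-dimensional projections of a high-dimensional vector are nearly Gaussian under mild conditions [8, 9], and Reeves [10] gives entropic versions. The closest work to our upper bound is that of Reeves and Pfister [11, Theorem 2]. They consider $O(n)$ noisy Gaussian measurements of a vector with i.i.d. entries. They show that the successive conditional entropies differ from their constant-variance Gaussian values by $O(n^{1-c})$ in total, for some $c>0$.

We borrow their split of the error into non-Gaussianity and variance fluctuation, and their use of concentration of information. Our bound allows dependent coordinates, complete noiseless bases and prescribed orderings, and it has the optimal exponent. Table 1 summarizes the comparison.

| | Variables | Choice of coordinates | Conclusion |
|---|---|---|---|
| [2, 3, 4] | Observed | Permutations | A wrong order does not fit exactly |
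| [1] | Latent | All linear maps | Wrong layers do not fit exactly |
| [11] | i.i.d. entries | Random, with added noise | Loss $O(n^{1-c})$ |
| **This work** | Latent, dependent | All linear maps | Largest margin $\Theta(n/T+\sqrt{rn})$ |

*Table 1: Comparison with earlier results.*

**Phase transitions in linear estimation.** Our lower bound uses the discontinuous transition in recovering a binary vector from Gaussian measurements, described by Tanaka [12]. We work with an overlap gap in the spirit of [13]. We obtain fluctuations from a small perturbation of the model, as in Chatterjee's method [14]. A further argument makes the bound hold for all unmixings at once.

## 2 Setup

We use the model of [1]. A tall mixing matrix reduces to a square one by restriction to its column space.

**Assumption 1 (Linearly mixed nonlinear additive Gaussian noise model).** We have $X=HZ$ with $H\in\mathbb R^{n\times n}$ invertible, and
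$$Z_i=f_i(Z_{pa(i)})+\sigma_i\mathcal E_i,\qquad i\in[n].$$
Here the parents come from a DAG, $\sigma_i>0$, and $\mathcal E$ is a standard Gaussian vector. At a root, $f_i$ is a constant. At any other node, $f_i$ is $C^2$ and *directionally nonlinear*: no $u\ne0$ satisfies $\partial_u^2f_i\equiv0$.

To compare dimensions we need a measure of regularity. Let $s=\nabla\log p_X$ be the score.

**Assumption 2 (Condition number $K$).** After an invertible linear change of coordinates, $X=\Psi(\mathcal E)$ for a standard Gaussian vector $\mathcal E$ and a 1-Lipschitz map $\Psi$, and $X$ has Fisher information matrix $\mathbb E[s(X)s(X)^\top]\preceq KI$.

The Cramér–Rao inequality forces $K\geq1$.

Under Assumption 1, suppose that $\mathcal E\mapsto Z$ is $L_1$-Lipschitz and its inverse is $L_2$-Lipschitz. Then Assumption 2 holds with $K=(L_1L_2)^2$. Indeed, the score of $Z$ is $-\sum_i\mathcal E_i\nabla_z\mathcal E_i$. Its terms are martingale differences in a causal order, so its second moment is $\sum_i\mathbb E[\nabla_z\mathcal E_i\nabla_z\mathcal E_i^\top]\preceq L_2^2I$.

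Thus $K$ does not depend on $H$. It is also bounded independently of $n$ whenever the depth, the degrees, the gradients of the $f_i$, and the numbers $\sigma_i^{\pm1}$ are bounded.

**Notation.** As in [1], the $k$th layer of a DAG consists of the nodes whose longest path to a leaf has length $k$. We write $h$ for differential entropy, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between lines.

## 3 Identifiability Results

Section 3.1 defines the margin, Section 3.2 bounds it from above, and Section 3.3 shows that the bound cannot be improved. All statements concern population distributions.

### 3.1 The Margin of a Causal Ordering

The object identified in [1] is a chain of subspaces: for each layer, the span of the variables in that layer and upstream of it. We describe causal hypotheses in the same way.

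**Definition 1 (Ordering and competitor).** An *ordering* $\mathcal V$ with $r$ blocks is a strictly increasing chain of subspaces $0=V_0\subset V_1\subset\dots\subset V_r=\mathbb R^n$. A *$T$-layer competitor* for $\mathcal V$ is a model $\hat H\hat Z$ satisfying Assumption 1 whose nodes split into blocks $B_1,\dots,B_r$ such that:

1. the rows of $\hat H^{-1}$ indexed by $B_1\cup\dots\cup B_b$ span $V_b$;
2. no edge leads from a later block to an earlier block;
3. the subgraph induced on each block has at most $T$ layers.

**Definition 2 (Margin).** The margin of $\mathcal V$ is
$$\Gamma_T(\mathcal V)=\inf_Q \mathrm{KL}(P_X\,\|\,Q),$$
where $Q$ ranges over the laws of $T$-layer competitors for $\mathcal V$.

Taking $T=n$ removes the restriction on depth. The margin is unchanged by a linear change of coordinates applied to both $X$ and $\mathcal V$, so we work in the coordinates of Assumption 2.

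**Example.** Take $d=n/2$ independent pairs $Z_i=\mathcal E_i$ and $Z_{d+i}=\tanh Z_i+\mathcal E_{d+i}$. Consider the ordering that puts all effects before all causes. By Cramér's decomposition theorem, the effects are not Gaussian. A competitor restricted to the original coordinates therefore loses at least $cn$ nats, by the chain rule. Theorem 1 shows that a competitor free to unmix loses only $O(\sqrt n)$.

### 3.2 Fitting a Wrong Ordering via Score Functions

Draw independent uniformly random orthonormal bases of the spaces $V_b\cap V_{b-1}^\perp$, independently of $X$. Concatenate them into $W=(w_1,\dots,w_n)$, and let $B_b$ be the set of $n_b$ indices in block $b$. Put
$$Y_k=w_k\cdot X,\qquad \mathcal F_k=\sigma(w_{\le k},Y_{\le k}),\qquad h_k=h(Y_k\mid Y_{<k},W).$$
For $k\in B_b=\{a+1,\dots,e\}$, let $\Pi'_k$ be the projection onto $\operatorname{span}(w_k,\dots,w_e)$, which has dimension $m_k=e-k+1$. Define the *predictive variance* and its average over the data by
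$$v_k=\frac{\operatorname{tr}\operatorname{Cov}(\Pi_k'X\mid\mathcal F_{k-1})}{m_k},\qquad \bar v_k=\mathbb E[v_k\mid W].$$
The quantities $\Pi'_k$, $v_k$ and $\bar v_k$ are all $\mathcal F_{k-1}$-measurable.

In the next three lemmas, Assumption 2 holds and every linear marginal of $X$ has a smooth positive density. The proof of Theorem 1 removes the second condition.

The first lemma is auxiliary. It compares entropies with predictive variances, using an averaged form of Dupin's theorem on floating bodies [15].

**Lemma 1.** *Within each block, $\mathbb E[v_{k+1}\mid\mathcal F_{k-1}]\le v_k$, and*
$$D_b:=\sum_{k\in B_b}\Big(\tfrac12\mathbb E\log(2\pi e\,v_k)-h_k\Big)\le\log K.$$

An additive noise model cannot use $v_k$, which depends on the data. It can use $\bar v_k$. To compare the two, we first study the partial sums
$$\Lambda_k=\sum_{j=a+1}^k\big(\log v_j-\mathbb E[\log v_j\mid W]\big),\qquad k\in B_b.$$
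These track the log-densities of nested marginals of $X$. The scores of those marginals give rise to a martingale, which yields a uniform bound with no logarithmic loss.

**Lemma 2.** $\displaystyle\sum_{b=1}^r\mathbb E\max_{k\in B_b}|\Lambda_k|\le60\sqrt{Krn}.$

Small partial sums do not in general imply small summands. Here they do, because the $v_k$ form a supermartingale and cannot oscillate freely.

**Lemma 3.** $\displaystyle\sum_{k=1}^n\mathbb E\log\frac{\bar v_k}{v_k}\le124K^{3/2}\sqrt{rn}.$

Grouping consecutive coordinates into layers now gives the upper bound.

**Theorem 1.** *Under Assumption 2, every ordering $\mathcal V$ with $r$ blocks and every integer $T\ge1$ satisfy*
$$\Gamma_T(\mathcal V)\le\frac{n\log K}{2T}+63K^{3/2}\sqrt{rn}.$$

For fixed $r$ and $K$, the margin per variable is $O(1/T+n^{-1/2})$. In high dimensions, every ordering can therefore be fitted to within $\varepsilon$ nats per variable using $O(1/\varepsilon)$ layers.

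Some concentration hypothesis is needed. If $X$ is an equal mixture of $N(0,I)$ and $N(0,4I)$, then every coordinate of every orthonormal basis has prediction error $5/2$. Since $h(X)\le\frac n2\log(4\pi e)+\log2$, every margin is at least $\frac n2\log\frac54-\log2$.

### 3.3 Impossibility Results

Theorem 1 uses a random unmixing. We now show that in general no other unmixing improves its order.

Let $G,N$ be standard Gaussian vectors in $\mathbb R^d$, and let $A$ be a $d\times d$ matrix of standard Gaussians, all independent. With $\tanh$ applied entrywise, consider the *ideal model*
$$\beta=\tanh(G/\tau),\qquad U=\lambda A\beta/\sqrt d+N.\tag{1}$$
Given $(A,U_{\le k})$, let $\beta'$ be a conditionally independent copy of $\beta$, and put $\delta_k=|\beta-\beta'|^2/d$. For a suitable $\lambda$, there are order $\sqrt d$ steps at which $\beta$ has been approximately recovered for some samples and not for others. No constant noise variance suits both cases.

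**Lemma 4.** *There are absolute constants $\tau,\lambda_1,c>0$ such that, for all large $d$, some $\lambda\in[1,\lambda_1]$ has the following properties.*

1. *At least $c\sqrt d$ indices $k<d$ satisfy $\operatorname{Var}\big(\exp(-1-\lambda^2\delta_k/2)\big)\ge c$.*
2. *The numbers $\nu_k=1+\lambda^2\mathbb E\delta_k/2$ are nonincreasing, and $\log\nu_k-\log\nu_{k+1}\ge c/d$ for $0\le k<\ell:=\lfloor d/4000\rfloor$.*

A change of orthonormal basis for $U$ leaves the law of $(A,U)$ unchanged, so no basis avoids these steps. However, including $A$ in the model would take $d^2$ variables. We replace it by a Lipschitz function of only $d$ variables.

For a tensor $\mathcal T\in(\mathbb R^d)^{\otimes22}$, let $A(\theta)$ be the matrix obtained by contracting twenty indices with $\theta$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,\frac14]$ and $1$ on $[\frac12,\infty)$. With a further standard Gaussian vector $R\in\mathbb R^d$, define the two-layer model
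$$U=\frac{\lambda}{\sqrt d}\;\chi\!\Big(\frac{|R|}{\sqrt d}\Big)\,A\!\Big(\frac R{|R|}\Big)\tanh(G/\tau)+N.\tag{2}$$
Its roots are $R$ and $G$, and its leaves are $U$.

For $O\in O(d)$, write $Y=OU$. Let $\Delta^{(k)}=Y-Y'$, where $Y'$ is a conditionally independent copy of $Y$ given $(R,Y_{\le k})$. The *test statistics* are the numbers
$$\mathbb E\cos\big(t\Delta^{(k)}_{k+1}\big),\qquad \tfrac12\mathbb E\big[\Delta^{(k)}_i\Delta^{(k)}_j\big],\tag{3}$$
for $t\in\{1,\sqrt2\}$, $0\le k<d$ and $i,j\in[d]$. They are defined in the ideal model by conditioning on $A$ in place of $R$.

**Lemma 5.** *For all large $d$ there is a tensor $\mathcal T$ with the following properties. Model (2) satisfies Assumption 1, and the map $(R,G)\mapsto U-N$ is $C$-Lipschitz. For every $O\in O(d)$, each test statistic is within $d^{-2}$ of its value in the ideal model.*

We consider the ordering $R,U,G$, which reverses the edges from $G$ to $U$.

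**Theorem 2.** *There are absolute constants $c,K_0,n_0$ such that the following holds for all $r\ge3$ and $n\ge n_0r$. There are a two-layer model satisfying Assumptions 1 and 2 with $K=K_0$, and an ordering $\mathcal V$ with $r$ blocks, such that*
$$\Gamma_T(\mathcal V)\ge c\Big(\frac nT+\sqrt{rn}\Big)\qquad\text{for every }T\ge1.$$

For each fixed $K\ge K_0$, and $r,n$ in this range, the largest possible margin is therefore $\Theta(n/T+\sqrt{rn})$.

## 4 Algorithm for Fitting a Prescribed Ordering

The competitor in Theorem 1 is built in two steps, in the coordinates of Assumption 2.

**Step 1: Random rotation.** Draw $W$ as in Section 3.2. Split each $B_b$ into at most $T$ consecutive groups, each of size at most $\lceil n_b/T\rceil$. Let $g(k)$ be the first index in the group of $k$.

**Step 2: Layer-wise regression.** Give $Y_k$ the mechanism $\mathbb E[Y_k\mid W,Y_{<g(k)}]$. Give it independent Gaussian noise whose variance $\hat\sigma_k^2(W)$ is the mean squared error of this regression.

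The divergence from the truth to this model is
$$\mathcal L(W)=\sum_{k=1}^n\tfrac12\log\big(2\pi e\,\hat\sigma_k^2(W)\big)-h(X).\tag{4}$$
We prove the bound of Theorem 1 for $\mathbb E\mathcal L(W)$. By Markov's inequality, at least half of all draws achieve twice that bound. The regressions are population regressions, and we make no claim about the cost of estimating them.

## 5 Discussion

Unknown linear mixing preserves the identifiability of causal layers [1], but it removes almost all of the likelihood evidence for them. Competitors of bounded depth can lose a constant per variable. This loss falls as $1/T$ until the number of layers per block reaches about $\sqrt{n/r}$. Beyond that depth, the largest total margin is of order $\sqrt{rn}$. A bound on depth is thus a substantive assumption when latent orderings are compared by likelihood per variable.

These results do not say that different orderings are statistically indistinguishable, since the total margin may still grow. The lower bound uses dense mechanisms found by a probabilistic argument, and its constants are very poor. We have not determined the optimal dependence on $K$, the largest margin for $r=2$, or the exact margin of sparse models such as the example in Section 3.1. Mechanisms with unbounded gradients, including the quadratic ones simulated in [1], are generally outside Assumption 2.

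## A Proofs for the Upper Bound

We begin with standard consequences of Assumption 2. The Gaussian Poincaré inequality gives $\operatorname{Var}g(X)\le\mathbb E|\nabla g(X)|^2$, and hence $\operatorname{Cov}X\preceq I$.

Fix $W$, and let $\Pi_k$ be the projection onto $\operatorname{span}(w_1,\dots,w_k)$. The score of the marginal $\Pi_kX$ is
$$s_k=\mathbb E[\Pi_ks(X)\mid W,Y_{\le k}].$$
Given $Y_{<k}$, the conditional score of $\Pi_k'X$ is $\Pi'_ks_e$, and that of $Y_k$ is $w_k\cdot s_k$. Their mean squares are at most $Km_k$ and $K$, respectively.

For a law on $\mathbb R^m$ with Fisher matrix $\mathcal I$, the Cramér–Rao inequality gives $m^2\le\operatorname{tr}\operatorname{Cov}\cdot\operatorname{tr}\mathcal I$. For $m=1$, Stam's inequality gives $h\ge\frac12\log(2\pi e/\mathcal I)$. Applying these conditionally, with Jensen's inequality, yields
$$\bar v_k\le1,\qquad \mathbb E[1/v_k\mid W]\le K,\qquad h_k\ge\tfrac12\log(2\pi e/K).\tag{5}$$
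Together with the second moment bound, this makes $\log v_k$ and all log-densities below integrable.

### A.1 Proof of Lemma 1

Let $\Sigma=\operatorname{Cov}(\Pi'_kX\mid\mathcal F_{k-1})$, and suppose $m=m_k\ge2$. By the law of total variance,
$$\mathbb E[v_{k+1}\mid\mathcal F_{k-1},w_k]\le\frac{\operatorname{tr}\Sigma-w_k^\top\Sigma w_k}{m-1}.$$
The right side has average $\operatorname{tr}\Sigma/m=v_k$ over $w_k$. This proves the first claim.

For the second claim, let $U\in\mathbb R^m$ have a density and a finite second moment. Let $w$ be an independent uniform unit vector, and let $Y=w\cdot U$ have conditional density $p_w$ and distribution function $F_w$. Put
$$v=\frac{\operatorname{tr}\operatorname{Cov}U}m,\qquad v'=\frac{\operatorname{tr}\operatorname{Cov}(U\mid w,Y)}{m-1}.$$
With $\varphi,\Phi$ the standard Gaussian density and distribution function, we claim that
$$\mathbb E\left[\frac{v'\,p_w(Y)}{\varphi(\Phi^{-1}(F_w(Y)))}\right]\le\sqrt v.\tag{6}$$

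Suppose first that the density is smooth and compactly supported. Write $u^\perp=u-(w\cdot u)w$. Let $M_0,M_1,M_2$ be the integrals of $1,u^\perp,|u^\perp|^2$ against the density over the hyperplane $w\cdot u=y$. Then
$$M_0=p_w,\qquad M_0M_2-|M_1|^2=(m-1)p_w^2v'.$$
On the sphere, $w\mapsto w\cdot u$ has gradient $u^\perp$ and Laplacian $-(m-1)w\cdot u$. Testing against smooth functions of $y$ therefore gives
$$\nabla_wF=-M_1,\qquad \operatorname{div}_w\nabla_wF=\partial_yM_2+(m-1)yM_0.$$
Multiply the second identity by $\vartheta(F)$, where $\vartheta\in C^1[0,1]$, and integrate by parts in $w$ and $y$. The result is
$$\mathbb E\big[\vartheta'(F_w(Y))\,p_w(Y)\,v'\big]=\mathbb E\big[Y\vartheta(F_w(Y))\big].$$

Choose $\vartheta(\frac12)=0$ and $\vartheta'=\min\{(\Phi^{-1})',j\}$. Given $w$, the variable $\vartheta(F_w(Y))$ has mean zero and variance at most one. The right side is thus at most $\mathbb E\sqrt{\operatorname{Var}(Y\mid w)}\le\sqrt v$.

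Approximate a general density by smooth compactly supported densities in $L^1((1+|u|^2)du)$. Then $F$ converges uniformly, and $M_0,M_1,M_2$ converge almost everywhere along a subsequence. Fatou's lemma preserves the bound. Letting $j\to\infty$ proves (6).

Now apply (6) to the law of $\Pi'_kX$ given $\mathcal F_{k-1}$, and use Jensen's inequality for the logarithm. Since $\Phi^{-1}(F_w(Y))$ is standard Gaussian,
$$\mathbb E\log v_{k+1}-h_k+\tfrac12\log(2\pi e)\le\tfrac12\mathbb E\log v_k.$$
Hence the $k$th term of $D_b$ is at most $\mathbb E\log v_k-\mathbb E\log v_{k+1}$ for $k<e$. By (5), the last term is at most $\frac12\mathbb E\log(Kv_e)$. This quantity is nonnegative, so it is at most $\mathbb E\log(Kv_e)$. Summing gives $D_b\le\mathbb E\log(Kv_{a+1})\le\log K$. ∎

### A.2 Proof of Lemma 2

Fix $B_b=\{a+1,\dots,e\}$. Put $\mu_k=w_k\cdot\mathbb E[X\mid\mathcal F_{k-1}]$ and $\xi_k=(Y_k-\mu_k)/\sqrt{v_k}$, so that $\mathbb E\xi_k^2=1$.

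Let $P$ be the law of $(W,Y_{\le e})$. Let $Q_b$ agree with $P$ on $(W,Y_{\le a})$, and generate the block from $Y_k=\mu_k+\sqrt{v_k}\,\xi_k$ with independent standard Gaussian $\xi_k$. Then $\mathrm{KL}(P\|Q_b)=D_b$.

Let $\ell_k$ be the log-likelihood ratio of $P$ to $Q_b$ on $(W,Y_{\le k})$. Put $\iota_k=-\log p(Y_{\le k}\mid W)$ and $S_k=\sum_{j=a+1}^k(\xi_j^2-1)$. Writing out the Gaussian densities gives
$$\sum_{j=a+1}^k\log v_j=2(\iota_k-\iota_a)+2\ell_k-S_k-(k-a)\log(2\pi e).\tag{7}$$
We bound the three random terms separately. For two of them we use the entropy inequality $\mathbb E_PF\le D_b+\log\mathbb E_{Q_b}\exp F$.

**The likelihood ratio.** Under $Q_b$, $\exp(\ell_k)$ is a nonnegative martingale starting at one. Thus $Q_b(\max\ell_k\ge t)\le \exp(-t)$, and $\mathbb E_{Q_b}\exp(\frac12\max\ell_k^+)\le2$. Likewise, $\exp(-\ell_k)$ is a martingale under $P$, so $\mathbb E_P\max\ell_k^-\le1$. Therefore
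$$\mathbb E\max_k|\ell_k|\le2D_b+3.\tag{8}$$

**The squared residuals.** Put $t=1/(4\sqrt{n_b})$. A standard Gaussian $\xi$ satisfies $\log\mathbb E\exp(\pm t(\xi^2-1))\le2t^2$. Doob's $L^2$ inequality, applied to $\exp(\pm tS_k/2)$, gives $\mathbb E_{Q_b}\exp(t\max|S_k|)\le8\exp(1/8)$. Therefore
$$\mathbb E\max_k|S_k|\le4\sqrt{n_b}\,(D_b+3).\tag{9}$$

**The marginal log-densities.** Condition on $W$. The Maurey–Pisier inequality [16] states that an integrable, locally Lipschitz vector function $g$ satisfies
$$\mathbb E\|g(\mathcal E)-\mathbb Eg(\mathcal E)\|_\infty\le\tfrac\pi2\,\mathbb E\|Dg(\mathcal E)\mathcal E'\|_\infty,$$
where $\mathcal E'$ is an independent copy of $\mathcal E$.

Apply it to $g_k=(\iota_k-\iota_a)\circ\Psi$, noting that $\nabla\iota_k=-s_k$. Given $\mathcal E$, the vector $D\Psi(\mathcal E)\mathcal E'$ is centered Gaussian with covariance at most $I$. Adding independent Gaussian noise makes it standard, and can only increase the mean of a convex function. Hence
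$$\mathbb E\max_{k\in B_b}\big|\iota_k-\iota_a-\mathbb E(\iota_k-\iota_a)\big|\le\tfrac\pi2\,\mathbb E\max_{k\in B_b}|N_k-N_a|,$$
where $N_k=s_k\cdot\gamma$ and $\gamma\sim N(0,I_n)$ is independent of $X$.

Now $N_k=\mathbb E[s(X)\cdot\gamma\mid Y_{\le k},\Pi_k\gamma]$ is a martingale with $\mathbb EN_n^2\le Kn$. By Doob's inequality, the right side above is at most $\pi(\mathbb E(N_e-N_a)^2)^{1/2}$. The increments over different blocks are orthogonal, so these bounds sum to at most $\pi\sqrt{Krn}$.

Finally, center (7) conditionally on $W$. This at most doubles the bounds (8) and (9). Using $D_b\le\log K\le\sqrt K$ and $r\le\sum_b\sqrt{n_b}\le\sqrt{rn}$, we obtain
$$\sum_b\mathbb E\max_{k\in B_b}|\Lambda_k|\le(2\pi+20+32)\sqrt{Krn}\le60\sqrt{Krn}.\qquad∎$$

### A.3 Proof of Lemma 3

Put $u_k=\min(v_k,1)$, and let a bar denote expectation given $W$. By (5), $1/\bar u_k\le1+K\le2K$. Jensen's inequality for $u\log u$ gives
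$$\log\bar u_k-\overline{\log u_k}\le\operatorname{Cov}(u_k,\log u_k\mid W)/\bar u_k.$$
The functions $u_k$, $\log u_k$ and $\log v_k-\log u_k$ are nondecreasing in $v_k$. Hence this covariance is nonnegative, and it can only grow when $\log u_k$ is replaced by $\log v_k$. Also $\log(\bar v_k/\bar u_k)\le\overline{(v_k-1)_+}/\bar u_k$. It follows that
$$\mathbb E\log\frac{\bar v_k}{v_k}\le2K\Big(\mathbb E(v_k-1)_++\mathbb E\operatorname{Cov}(u_k,\log v_k\mid W)\Big).\tag{10}$$

For the first term, let $\rho_k=|\Pi'_k(X-\mathbb EX)|^2/m_k$. Then $v_k\le\mathbb E[\rho_k\mid\mathcal F_{k-1}]$ and $\bar\rho_k\le1$. The Poincaré inequality gives $\operatorname{Var}(\rho_k\mid W)\le4/m_k$. Thus
$$\mathbb E(v_k-1)_+\le\tfrac12\mathbb E|\rho_k-\bar\rho_k|\le m_k^{-1/2}.$$
These terms sum to at most $2\sqrt{rn}$.

For the second term, work within one block. Set $\Lambda_a=\Lambda_a^*=0$, $u_{e+1}=0$, and $\Lambda_k^*=\max_{a<j\le k}|\Lambda_j|$. Both $\Lambda_k$ and $\Lambda_k^*$ are $\mathcal F_{k-1}$-measurable. Lemma 1 and the concavity of $\min(\cdot,1)$ give $\mathbb E[u_k-u_{k+1}\mid\mathcal F_{k-1}]\ge0$. Summing by parts twice,
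$$\begin{aligned}
\sum_{k\in B_b}\mathbb E\operatorname{Cov}(u_k,\log v_k\mid W)
&=\mathbb E\sum_ku_k(\Lambda_k-\Lambda_{k-1})
=\mathbb E\sum_k\Lambda_k(u_k-u_{k+1})\\
&\le\mathbb E\sum_k\Lambda^*_k(u_k-u_{k+1})
=\mathbb E\sum_ku_k(\Lambda_k^*-\Lambda^*_{k-1})
\le\mathbb E\Lambda_e^*.
\end{aligned}$$
By Lemma 2, the sum of (10) over all $k$ is at most $2K(2\sqrt{rn}+60\sqrt{Krn})\le124K^{3/2}\sqrt{rn}$. ∎

### A.4 Proof of Theorem 1

We first check that $\Gamma_T(\mathcal V)\le\mathcal L(W)$. Each non-root regression in Section 4 is an $L^2$ limit of functions $f(y)+\varepsilon\sqrt{1+|y|^2}$ with $f\in C_c^\infty$ and $\varepsilon>0$. Such a function has a positive definite Hessian outside a compact set, so it is directionally nonlinear. The resulting models are $T$-layer competitors, and their divergences converge to (4).

Suppose now that the marginals of $X$ are smooth and positive, and put $a_k=\mathbb E\log\bar v_k$. Given $w_{<g(k)}$, the vector $w_k$ is uniform on the unit sphere of the range of $\Pi'_{g(k)}$. The conditional mean of $\hat\sigma_k^2$ is therefore $\bar v_{g(k)}$, and so $\mathbb E\log\hat\sigma_k^2\le a_{g(k)}$. Since $h(X)=\sum_kh_k$,
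$$\mathbb E\mathcal L(W)\le\frac12\sum_k(a_{g(k)}-a_k)+\frac12\sum_k\mathbb E\log\frac{\bar v_k}{v_k}+\sum_bD_b.$$

Within a block, Lemma 1 gives $\mathbb E[\bar v_{k+1}\mid w_{<k}]\le\bar v_k$, so $a_k$ is nonincreasing. By (5), it lies in $[-\log K,0]$. Each group has at most $n_b/T$ indices other than its first, so
$$\sum_{k\in B_b}(a_{g(k)}-a_k)\le\frac{n_b}T\log K.$$
Lemmas 1 and 3 now give
$$\mathbb E\mathcal L(W)\le\frac{n\log K}{2T}+62K^{3/2}\sqrt{rn}+r\log K,$$
which implies the stated bound.

For general $X$, apply this to $X+\varepsilon\gamma$, with $\gamma$ an independent standard Gaussian vector. Its marginals are smooth and positive, and its condition number is at most $K(1+\varepsilon^2)$. As $\varepsilon\to0$, its entropy converges to $h(X)$ by de Bruijn's identity, and its density converges in $L^1((1+|x|^2)dx)$.

For fixed $W$, we can write $\hat\sigma_k^2=\int(M_2-M_1^2/M_0)\,dy_{<g(k)}$. Here $M_j$ is the integral of $y_k^j$ against the joint density over the remaining coordinates. The integrand is nonnegative, so Fatou's lemma shows that $\hat\sigma_k^2$, and hence $\mathcal L(W)$, is lower semicontinuous in this limit. A second application of Fatou's lemma, over $W$, completes the proof. ∎

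## B Proofs for the Lower Bound

We repeatedly use one consequence of the chain rule. Suppose two laws of a pair $(\mathsf X,\mathsf Y)$ are each extended by a conditionally independent copy of $\mathsf X$ given $\mathsf Y$. Then their KL divergence at most doubles.

### B.1 Proof of Lemma 4

Fix
$$\varepsilon=0.002,\qquad\alpha=0.001,\qquad\lambda_0=\exp(100),\qquad\lambda_1=\exp(1000).$$
Choose $\tau$ so that $\mathbb E(\tanh(G_1/\tau)-\operatorname{sgn}G_1)^2\le1/(2\lambda_1^2)$. All $o(1)$ terms below are uniform in $\lambda\in[\lambda_0,\lambda_1]$ and $\ell\le k\le2\alpha d$.

Call $\beta$ *good* if $|\beta-\operatorname{sgn}\beta|\le\sqrt d/\lambda_1$. This has probability $1-o(1)$. Let $\eta$ be the fraction of coordinates at which the signs of $\beta$ and $\beta'$ differ. If both vectors are good, then
$$\big|\sqrt{\delta_k}-2\sqrt\eta\big|\le2/\lambda_1\le\sqrt\varepsilon/2.\tag{11}$$

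**A bound on the overlap.** With probability $1-o(1)$, the vector $U_{\le k}$ has norm at most $2\lambda\sqrt k$ and lies within $2\sqrt k$ of $(\lambda A\operatorname{sgn}\beta/\sqrt d)_{\le k}$. A ball of radius $2\sqrt k$ in $\mathbb R^k$ has volume at most $10^k$. Thus, with probability $1-o(1)$, $U_{\le k}$ lies in a set determined by $A$ whose volume is at most $10^k\min(2^d,\lambda^k)$. Consequently
$$\mathbb P\big(p(U_{\le k}\mid A)<1/\Omega\big)=o(1),\qquad\Omega:=d\,10^k\min(2^d,\lambda^k).$$

For any set $\mathcal A$ of pairs, Bayes' rule gives
$$\mathbb E\big[p(U_{\le k}\mid A)\,1_{\mathcal A}(\beta,\beta')\big]
=\mathbb E\Big[1_{\mathcal A}(\beta,\tilde\beta)\,\big(2\pi(2+\lambda^2|\beta-\tilde\beta|^2/d)\big)^{-k/2}\Big],$$
where $\tilde\beta$ is an unconditionally independent copy of $\beta$. The last factor is the integral of the product of the two Gaussian likelihoods, averaged over $A$. It follows that $\mathbb P((\beta,\beta')\in\mathcal A)$ is at most $o(1)$ plus $\Omega$ times the right side.

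The binary entropy of $4\varepsilon$ is below $0.05$. Two independent uniform sign vectors therefore differ in at most $4\varepsilon d$ places with probability at most $2^{-d}\exp(0.05d)$. Restricting $\mathcal A$ to good pairs and using (11), we obtain
$$\mathbb P(\varepsilon<\eta\le4\varepsilon)\le o(1)+d\,\big(10/(\lambda\sqrt\varepsilon)\big)^k\exp(0.05d),\tag{12}$$
$$\mathbb P(\eta>\varepsilon)\le o(1)+d\,\big(10/(\lambda\sqrt\varepsilon)\big)^k\,2^d,\tag{13}$$
$$\mathbb P(\eta\le\varepsilon)\le o(1)+d\,(10\lambda)^k\,2^{-d}\exp(0.05d).\tag{14}$$

**Proof of part 1.** Let $\alpha d\le k\le2\alpha d$. Then
$$(10/\sqrt\varepsilon)^k\le\exp(0.02d),\qquad \exp(0.1d)\le\lambda_0^k\le\exp(0.2d),\qquad\lambda_1^k\ge\exp(d).$$
Hence (12) is $o(1)$ throughout $[\lambda_0,\lambda_1]$. Put $\pi_k(\lambda)=\mathbb P(\eta\le\varepsilon)$. By (14) and (13), $\pi_k(\lambda_0)=o(1)$ and $\pi_k(\lambda_1)=1-o(1)$.

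The laws of $(A,U_{\le k},\beta)$ at $\lambda$ and $\lambda'$ have divergence at most $k(\lambda-\lambda')^2/2$. Adding $\beta'$ at most doubles it. By Pinsker's inequality, $\pi_k$ is $\sqrt d$-Lipschitz. Therefore the set of $\lambda$ with $\pi_k(\lambda)\in[\frac13,\frac23]$ has length at least $1/(3\sqrt d)$.

Sum these lengths over $k$ and average over $\lambda$. We find a single $\lambda$ for which $\pi_k(\lambda)\in[\frac13,\frac23]$ at no fewer than $(\alpha d-1)/(3\lambda_1\sqrt d)$ indices $k$. At each such index, (11) and (12) give, for large $d$,
$$\mathbb P(\delta_k\le6.25\varepsilon)\ge\tfrac14,\qquad\mathbb P(\delta_k\ge12.25\varepsilon)\ge\tfrac14.$$
Since $\lambda$ lies in a fixed compact subset of $(0,\infty)$, part 1 follows.

**Proof of part 2.** Let $\omega=\beta-\mathbb E[\beta\mid A,U_{\le k}]$ and $M_k=\mathbb E|\omega|^2=d\,\mathbb E\delta_k/2$. The sequence $M_k$ is nonincreasing and at most $d$. Since $(10\lambda_1)^\ell\le\exp(0.26d)$, the bounds (14) and (11) give $M_\ell\ge\varepsilon d/4$.

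Let $a$ be row $k+1$ of $A$, which is independent of $\omega$. The innovation $J=\lambda a\cdot\omega/\sqrt d+N_{k+1}$ is a function of $(A,U_{\le k+1})$. Thus $M_{k+1}\le\mathbb E|\omega-taJ|^2$ for every real $t$. We compute
$$\mathbb E[(a\cdot\omega)J]=\frac{\lambda M_k}{\sqrt d},\qquad
\mathbb E[|a|^2J^2]=d+\frac{\lambda^2(d+2)M_k}d\le4\lambda^2d.$$
Optimizing over $t$ gives $M_k-M_{k+1}\ge(M_k/d)^2/4$, which is at least $\varepsilon^2/64$ for $k<\ell$. Part 2 follows because $\nu_k=1+\lambda^2M_k/d\le2\lambda^2$. ∎

### B.2 Proof of Lemma 5

Draw the entries of $\mathcal T$ as independent standard Gaussians. For every unit vector $\theta$ and every $O\in O(d)$, the matrix $OA(\theta)$ then has independent standard Gaussian entries.

A union bound over fixed-radius nets of the 22 unit spheres shows that, with probability $1-o(1)$,
$$\sup_{|x_1|=\dots=|x_{22}|=1}\langle\mathcal T,x_1\otimes\dots\otimes x_{22}\rangle\le C_0\sqrt d,\tag{15}$$
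for an absolute constant $C_0\ge3$. Almost surely, no entry of $A(\cdot)$ is the zero polynomial.

**Regularity.** Under (15), the matrix $\chi(|R|/\sqrt d)A(R/|R|)$ has norm at most $C_0\sqrt d$, and it is $C$-Lipschitz in $R$ in operator norm. Since $|\tanh(G/\tau)|\le\sqrt d$, the mechanism in (2) is $C$-Lipschitz.

Each of its components $f_j$ is smooth and bounded. If $\partial_u^2f_j\equiv0$ for some $u=(u_R,u_G)$, then $f_j$ is constant along $u$. There are two cases.

- If $u_R\ne0$, translate the zero set $\{|R|<\sqrt d/4\}\times\mathbb R^d$ far along $u$. Row $j$ of $A(\cdot)$ then vanishes on an open set, which is impossible.
- If $u_R=0$, then $\sum_iA_{ji}(\theta)\,u_{G,i}\operatorname{sech}^2(G_i/\tau)\equiv0$. This forces $u_G=0$.

Hence Assumption 1 holds.

**The test statistics are Lipschitz.** Fix one statistic in (3). Let $\psi(A)$ be its value in model (1) when $A$ is a fixed matrix and $O=I$. Then $|\psi(A)|\le C(1+\|A\|^2)$. On the convex set $\mathcal K=\{\|A\|\le C_0\sqrt d\}$, the random variable being averaged has second moment at most $Cd^2$.

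For two matrices $A,A'$, the laws of $U$ have divergence at most $\lambda^2\|A-A'\|^2/2$. Adding the conditional copy at most doubles this. Cauchy–Schwarz and $\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(P\|Q)$ give
$$|\mathbb E_Pg-\mathbb E_Qg|^2\le2(\mathbb E_Pg^2+\mathbb E_Qg^2)\,\mathrm{KL}(P\|Q).$$
Therefore $|\psi(A)-\psi(A')|\le Cd\|A-A'\|$ on $\mathcal K$.

Let $\tilde\psi$ be $\psi$ composed with the Euclidean projection onto $\mathcal K$. It is globally $Cd$-Lipschitz in Frobenius norm. Its mean under a Gaussian matrix differs from that of $\psi$ by an amount exponentially small in $d$.

**Uniformity over bases.** With $d\theta$ the uniform probability measure on the sphere, define
$$F_O(\mathcal T)=\int\tilde\psi(OA(\theta))\,d\theta,\qquad \mathcal C=\int\theta^{\otimes20}(\theta^{\otimes20})^\top d\theta.$$
The mean of $F_O$ is the Gaussian mean of $\tilde\psi$. Moreover,
$$\|\mathcal C\|^2\le\|\mathcal C\|_F^2=\iint(\theta\cdot\theta')^{40}\,d\theta\,d\theta'\le Cd^{-20}.$$
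By Cauchy–Schwarz, $F_O$ is Lipschitz in $\mathcal T$ with constant $Cd\,\|\mathcal C\|^{1/2}\le Cd^{-4}$. Gaussian concentration gives
$$\mathbb P\big(|F_O-\mathbb EF_O|>d^{-2}/2\big)\le2\exp(-cd^4).$$

There are at most $3d^3$ statistics, and $O(d)$ has a $d^{-4}$-net in operator norm with at most $(3d^4)^{d^2}$ points. With probability $1-o(1)$, the deviation is therefore at most $d^{-2}/2$ for every statistic and every point of the net. Under (15), moving from the net to an arbitrary $O$ changes $F_O$ by at most $Cd\cdot d^{-4}\sqrt d=o(d^{-2})$.

Finally, $R/|R|$ is uniform, and $|R|\ge\sqrt d/2$ except with exponentially small probability. Under (15), the statistic in model (2) thus differs from $F_O$ by an exponentially small amount. The total error is at most $d^{-2}$ for large $d$. ∎

### B.3 Proof of Theorem 2

Take $\lambda$ from Lemma 4 and $\mathcal T$ from Lemma 5. Consider first one copy of model (2), with the three blocks ordered as $R,U,G$. Let $Q$ be any $T$-layer competitor. By the chain rule,
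$$\mathrm{KL}(P_X\|Q)\ge D:=\mathbb E\,\mathrm{KL}(P_{U\mid R}\,\|\,Q_{U\mid R}).$$

List the nodes in the competitor's second block by their layer within that block, upstream first. Up to linear functions of $R$, these nodes are $MU$ for an invertible matrix $M$. Factor $M=LO$ with $L$ lower triangular and $O$ orthogonal, and put $Y=OU$.

The indices of $Y$ split into at most $T$ consecutive groups. Under $Q$, each group is Gaussian given $R$ and the earlier groups, with a nonrandom covariance matrix. In particular, each $Y_{k+1}$ is Gaussian given $(R,Y_{\le k})$, with a nonrandom variance.

**The $\sqrt d$ term.** By the chain rule, $D=\sum_{k<d}D^{(k)}$, where $D^{(k)}\geq0$ is the expected divergence for $Y_{k+1}$ given $(R,Y_{\le k})$. Let $\sigma^2$ be the competitor's variance at this step. Data processing and convexity give
$$\mathrm{KL}\big(\operatorname{law}(\Delta^{(k)}_{k+1})\,\big\|\,N(0,2\sigma^2)\big)\le2D^{(k)}.$$
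Put $x_t=\mathbb E\cos(t\Delta^{(k)}_{k+1})$. Pinsker's inequality gives $|x_t-\exp(-t^2\sigma^2)|\le2\sqrt{D^{(k)}}$. Hence
$$x_{\sqrt2}-x_1^2\le6\sqrt{D^{(k)}}.$$

In the ideal model, row $k+1$ of $A$ is independent of $(\beta,\beta')$. Given $\delta_k$, the variable $\Delta^{(k)}_{k+1}$ is thus $N(0,2+\lambda^2\delta_k)$. The ideal value of $x_{\sqrt2}-x_1^2$ is therefore $\operatorname{Var}(\exp(-1-\lambda^2\delta_k/2))$.

By Lemma 5, the actual value differs from this by at most $3d^{-2}$. Lemma 4 then gives $D^{(k)}\ge c$ at $c\sqrt d$ indices. Thus
$$D\ge c\sqrt d.\tag{16}$$

**The $d/T$ term.** Let
$$\Sigma_k=\mathbb E\operatorname{Cov}(Y\mid R,Y_{\le k})=\tfrac12\mathbb E\big[\Delta^{(k)}\Delta^{(k)\top}\big].$$
Suppose a group $J$ is preceded by $k$ coordinates. Its conditional Gaussian cross-entropy is at least $\frac12\log\det(2\pi e\,[\Sigma_k]_{JJ})$. On the other hand,
$$h(Y\mid R)\le\sum_i\tfrac12\log(2\pi e\,[\Sigma_{i-1}]_{ii}).$$

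In the ideal model, the restriction of $\Sigma_k$ to the indices above $k$ is $\nu_kI$. By Lemma 5, the actual restriction differs from this by at most $d^{-2}$ entrywise, and hence by at most $1/d$ in operator norm. Let $k(i)$ be the number of coordinates preceding the group of $i$. Since $\nu_k\ge1$,
$$D\ge\frac12\sum_{i=1}^d\big(\log\nu_{k(i)}-\log\nu_{i-1}\big)-2.$$

Every summand is nonnegative. Let $j_1,\dots,j_T$ be the sizes of the intersections of the groups with $\{1,\dots,\ell\}$. Lemma 4 and Cauchy–Schwarz give
$$D\ge\frac cd\sum_{t=1}^Tj_t(j_t-1)-2\ge\frac cd\Big(\frac{\ell^2}T-\ell\Big)-2\ge\frac{c'd}T-C.\tag{17}$$
Averaging (16) and (17) yields $D\ge c(d/T+\sqrt d)$ for large $d$.

**General $r$.** Put $q=\lfloor r/3\rfloor$ and $d=\lfloor(n-2)/(3q)\rfloor$. Take $q$ independent copies of model (2), and concatenate their orderings. Make the remaining variables, of which there are at least two, isolated standard Gaussians. Use them to form the last $r-3q$ blocks, or add them to the last block if $r=3q$.

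This model has two layers. The map from noises to variables and its inverse are $C$-Lipschitz, so Assumption 2 holds with an absolute constant $K_0$.

Under the true law, conditioning on earlier copies changes nothing. The preceding argument therefore bounds the chain-rule term of each of the $q$ blocks of type $U$. For $n_0$ large enough, we conclude that
$$\Gamma_T(\mathcal V)\ge cq\Big(\frac dT+\sqrt d\Big)\ge c'\Big(\frac nT+\sqrt{rn}\Big).\qquad∎$$
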